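# Energy cost and scale-free noise select the cortical critical power law among all neural codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In visual cortex, the covariance spectrum of responses to $D$-dimensional stimuli decays approximately as $n^{-1-2/D}$, the borderline rate for a differentiable code. Existing explanations assume either smoothness or a power-law spectrum. Here we derive both from a trade-off between energy and linear Fisher information, optimized over all tuning curves. We prove that the energy cost alone makes every optimal code as smooth as the signals it serves, whatever the distribution of the noise level. When the noise level is log-uniform, we solve the problem in closed form. The optimum is unique, and its principal components are the Laplacian eigenfunctions of the stimulus space. As the range of noise widens, its spectrum converges to the critical power law, with an explicit prefactor independent of the stimulus density. The exponent persists for general signal classes, fractal stimulus spaces and approximately scale-free noise. If noise variances of order $u$ have probability of order $u^b$, it becomes $(1+2/D)/(1-b)$.

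## I. INTRODUCTION

The covariance spectrum of a neural population shows how its activity is divided among features of the stimulus. Efficient coding favors a flat spectrum [1], whereas robustness to noise favors a few dominant directions. Stringer et al. [2] found an intermediate structure in mouse visual cortex. The variance $\lambda_n$ of the $n$th principal component falls roughly as $n^{-\alpha}$, with $\alpha$ slightly above

$$\alpha_c=1+2/D,$$

where $D$ is the dimension of the stimulus ensemble. They also proved that a differentiable code must have $\lambda_n=o(n^{-\alpha_c})$. That theorem takes smoothness as a premise, and it does not say why the cortex should approach the bound.

Tatsukawa and Teramae [3] proposed energy as the reason. They computed the Fisher information of Fourier codes with spectrum $n^{-\alpha}$ in a Gaussian approximation, and found that subtracting an energy cost places the optimum at $\alpha_c$. Their comparison is within a one-parameter family, in which the power-law form, the basis and the amplitude are fixed beforehand. It leaves open whether an energy–information trade-off produces a power law when the code is unrestricted.

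Several ingredients of an answer are known. Salinas [4] optimized noisy tuning curves for linear readout of a family of target functions. Such problems are convex in the representational similarity matrix [5]. Laplacian eigenfunctions span the best subspaces for approximating smooth functions [6,7], and a fixed noise level leads to spectral allocations with a sharp cutoff [8,9]. Coding for an unknown noise level has been studied in communication theory [10]. Constrained maximization of Fisher information has also been linked to other signatures of criticality [11]. To our knowledge, none of these works derives the exponent $1+2/D$.

Here we optimize over all codes, allowing the population to serve many signals at a noise level that is not known in advance. We prove that (i) every optimal code for smooth signals is itself smooth, so the bound of [2] follows from energy minimization. We then show that (ii) under log-uniform noise the optimum is unique and explicit, and its spectrum is the critical power law. Finally, (iii) the exponent depends only on the approximation dimension of the signals and on how the probability of low noise scales. Complete proofs are in the Supplemental Material (SM).

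## II. RESULTS

### A. Information and energy of an arbitrary population code

Let the stimulus $\theta\in\Theta$ have distribution $p$. Let $H$ be the space of mean-zero square-integrable functions of $\theta$, with $\langle g,h\rangle=\mathbb E[gh]$. We assume that $H$ is separable and infinite dimensional.

A *code* is any sequence $f=(f_1,f_2,\dots)$ in $H$ with finite energy $E(f)=\sum_i\|f_i\|^2$. Baseline rates are omitted. The responses are

$$r_i=f_i(\theta)+\sqrt u\,\xi_i, \tag{1}$$

where the $\xi_i$ are independent standard Gaussian variables and $u$ is the noise variance. The signal covariance $C=\mathbb E[ff^\top]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The operator $K=\sum_i f_i\otimes f_i$ on $H$ has the same nonzero eigenvalues, and $E(f)=\operatorname{tr}K$. It determines the code up to an isometry of neuron space.

A *signal* is a function $g\in H$, regarded as the score of a small change $p\to(1+tg)p$ in the input. The input carries Fisher information $\|g\|^2$ about $t$. The linear Fisher information [12] of the responses is

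$$I(g,u)=\mu^\top\Sigma^{-1}\mu,\qquad \mu=\mathbb E[gf],\quad \Sigma=u\mathbf 1+C . \tag{2}$$

The Gaussian approximation of [3] evaluates an expression of this form for one signal, a shift of the input. The information lost by the code equals the error of the best linear readout of $g$:

$$\|g\|^2-I(g,u)=\min_{w\in\ell^2}\mathbb E\,(g-w\cdot r)^2=\langle g,R_ug\rangle,\qquad R_u=u(u+K)^{-1}. \tag{3}$$

When the population pools many stimulus samples, (2) is also the limit of the full Fisher information, with no restriction on the decoder (SM Sec. I).

Let $\mathcal G\subset H$ be a bounded, nonempty class of signals. The resolution of the code at noise $u$ is its worst loss,

$$\varepsilon(u)=\sup_{g\in\mathcal G}\langle g,R_ug\rangle . \tag{4}$$

The effective noise varies with integration time, contrast and gain. We describe this by a finite measure $\nu$ on $(0,\infty)$, of total mass $|\nu|$. The readout may depend on $u$, but the code may not. Given an energy price $\gamma>0$, a code is *optimal* if it minimizes

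$$F(f)=\int\varepsilon(u)\,\nu(du)+\gamma E(f) \tag{5}$$

among all codes. Normalizing $\nu$ only rescales $\gamma$.

Two signal classes are of particular interest. On a compact metric space, $\mathcal G_{\rm Lip}$ consists of the mean-zero 1-Lipschitz functions. On a closed connected Riemannian $D$-manifold with a smooth positive density $p$, we set

$$\mathcal G_1=\{g\in H:\ \mathbb E|\nabla g|^2\le1\}.$$

Let $\psi_n$ be the orthonormal eigenfunctions in $H$ of the weighted Laplacian $L=-p^{-1}\operatorname{div}(p\nabla\,\cdot)$, with eigenvalues $0<\omega_1^2\le\omega_2^2\le\cdots$. Weyl's law states that

$$\omega_n^2\sim4\pi^2\left(\frac{n}{V_D|\Theta|}\right)^{2/D}, \tag{6}$$

where $|\Theta|$ is the volume of the manifold and $V_D$ is that of the unit $D$-ball.

For a general class we use the Kolmogorov widths [6],

$$d_n=\inf_{\dim V\le n}\ \sup_{g\in\mathcal G}\operatorname{dist}(g,V).$$

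### B. Energy cost makes every optimal code smooth

The objective (5) has no penalty on derivatives. Nevertheless, its minimizers inherit every quadratic regularity bound that the signals satisfy.

**Theorem 1.** *For every $\mathcal G$, $\nu$ and $\gamma$, an optimal code exists. Every optimal code satisfies*

$$\sum_i\langle f_i,Af_i\rangle\le\frac{|\nu|}{4\gamma}\,\sup_{g\in\mathcal G}\langle g,Ag\rangle \tag{7}$$

*for all bounded positive semidefinite operators $A$ on $H$. In particular:*

*(a) $\sum_{m>n}\lambda_m\le|\nu|\,d_n^2/(4\gamma)$ for all $n\ge 0$.*

*(b) If $\mathcal G=\mathcal G_1$, then $\mathbb E|\nabla f|^2\le|\nu|/(4\gamma)$ and $\lambda_n=o(n^{-1-2/D})$.*

*(c) If $\mathcal G=\mathcal G_{\rm Lip}$, then, outside a null set, $f:\Theta\to\ell^2$ is Lipschitz with constant $\sqrt{|\nu|/(4\gamma)}$.*

*The constant $1/4$ in (7) cannot be improved.*

The proof smooths all tuning curves slightly while keeping the readout weights fixed. The energy saved is proportional to the roughness of the code. The accuracy lost is bounded by the roughness of the signals, however large the weights are. A sufficiently rough code can therefore always be improved (SM Sec. II).

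### C. Scale-free noise makes the critical power law the exact optimum

We now take $\nu(du)=du/u$ on an interval $[u_-,u_+]$, with $0<u_-<u_+<\infty$. This gives equal weight to every octave of noise. It is the Jeffreys prior for a scale, the form left invariant by a change of gain.

The problem can be solved for every compact ellipsoid

$$\mathcal G=\Big\{\sum_na_n\psi_n:\ \sum_n a_n^2/v_n\le1\Big\},$$

where $(\psi_n)$ is an orthonormal basis of $H$ and $v_1\ge v_2\ge\cdots>0$ tend to zero. The class $\mathcal G_1$ is the case $v_n=\omega_n^{-2}$. Write

$$N(z)=\#\{n:v_n>z\},\qquad \bar N(z)=\#\{n:v_n\ge z\}.$$

**Theorem 2.** *There exist $\kappa>0$ and $y\in(0,v_1]$ such that the numbers*

$$\lambda_n=\frac1\gamma\int_y^{\max(y,v_n)}\frac{dz}{\kappa+N(z)} \tag{8}$$

*satisfy*

$$\gamma\kappa(\lambda_1+u_+)=v_1,\qquad N(y)\le\frac{y}{\gamma u_-}-\kappa\le\bar N(y). \tag{9}$$

*The code $f_n=\sqrt{\lambda_n}\,\psi_n$ is optimal. It is the only optimal code, up to an isometry of neuron space.*

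For $\mathcal G_1$, the principal components of the optimum are thus the Laplacian eigenfunctions, in order of increasing wavenumber. The optimum has $N=N(y)$ nonzero components. The upper end of the noise range enters through the shift $\kappa$, and the lower end through the cutoff $N$. Both effects disappear as the range widens.

**Corollary 3.** *Define*

$$\lambda_n^*=\frac1\gamma\sum_{m\ge n}\frac{v_m-v_{m+1}}{m}. \tag{10}$$

*For $n\le N$, the optimal spectrum satisfies*

$$\frac{n}{n+\kappa}\,(\lambda_n^*-\lambda_N^*)\le\lambda_n\le\lambda_n^* . \tag{11}$$

*As $u_-\to0$ and $u_+\to\infty$, we have $\kappa\to0$, $N\to\infty$ and $\sum_n|\lambda_n-\lambda_n^*|\to0$. For $\mathcal G=\mathcal G_1$,*

$$\boxed{\ \lambda_n^*\ \sim\ \frac{(V_D|\Theta|)^{2/D}}{2\pi^2(D+2)\,\gamma}\ n^{-1-2/D}\ }\qquad(n\to\infty). \tag{12}$$

Neither the exponent nor the prefactor depends on the stimulus density. The energy price changes only the overall amplitude of (10). By (11), a finite noise range already gives the critical law throughout $\max(1,\kappa)\ll n\ll N$.

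Formula (10) shares each decrement $v_m-v_{m+1}$ equally among the first $m$ components. The same expression occurs, in an unrelated setting, as the cost-sharing rule of Littlechild and Owen [13].

For a uniformly distributed angle, the limiting code consists of the pairs $\sqrt{2\Lambda_k}\,(\cos k\theta,\sin k\theta)$, with

$$\Lambda_k=\frac1{2\gamma}\sum_{j\ge k}\frac1j\left(\frac1{j^2}-\frac1{(j+1)^2}\right)\sim\frac1{3\gamma k^3}.$$

At high frequency, this is the code postulated in [3] at its critical exponent $\alpha=3$.

Input noise can be included as well. On a flat torus with uniform $p$, Gaussian jitter of variance $\sigma_1^2$ replaces $g$ by $e^{-\sigma_1^2L/2}g$. For the information that survives the jitter, Theorem 2 applies with $v_n=e^{-\sigma_1^2\omega_n^2}/\omega_n^2$.

### D. Universality of the exponent

The closed form uses an ellipsoid and an exactly log-uniform law. The exponent requires neither.

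**Theorem 4.** *Let $D>0$, $0\le b<1$ and $0\le u_-<1$. Suppose that, for some constants $c_0,C_0>0$,*

$$c_0(n+1)^{-1/D}\le d_n\le C_0(n+1)^{-1/D}\qquad(n\ge0),$$

*and that*

$$\nu([u,2u])\le C_0\min(1,u^b)\quad(u>0),\qquad \nu([u,2u])\ge c_0u^b\quad(u_-<u\le1). \tag{13}$$

*Then every optimal code satisfies*

$$c\,n^{-\alpha}\le\lambda_n\le C\,n^{-\alpha},\qquad \alpha=\frac{1+2/D}{1-b}, \tag{14}$$

*for $1\le n\le c\,u_-^{-1/\alpha}$, and for all $n$ if $u_-=0$. The positive constants $c,C$ depend only on $D,b,\gamma,c_0,C_0$.*

The width condition holds for $\mathcal G_1$, where $d_n^2=\omega_{n+1}^{-2}$. It also holds for $\mathcal G_{\rm Lip}$ whenever balls of radius $\rho$ have probability comparable to $\rho^D$ (SM Sec. IV B). The stimulus space may therefore be fractal.

The case $b=0$ includes broad log-normal noise, which is the natural model for a product of many fluctuating gains. Suppose that $\log u$ is Gaussian with mean zero and standard deviation $s\ge1$, and that the energy price is $\gamma/s$. Multiplying (5) by $s$ gives (13) with $u_-=e^{-s}$ and constants independent of $s$. The critical law then holds up to ranks of order $e^{s/\alpha_c}$.

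Within the family (13), the exponent is critical if and only if $b=0$. Making low noise rarer steepens the spectrum.

A heuristic balance explains (14). Resolving $n$ components at noise $u$ takes energy of order $nu$ and leaves an error of order $n^{-2/D}$. Weighting that error by $u^b$ and equating the two gives $u\approx n^{-\alpha}$. The proof in SM Sec. IV makes this balance rigorous without knowledge of the optimal basis.

Experiments present different ensembles to the same neurons, with no opportunity to optimize the code again. The limiting code remains critical under such a change.

**Proposition 5.** *Let $f_n^*=\sqrt{\lambda_n^*}\,\psi_n$ be the limiting code for $\mathcal G_1$. Draw the stimuli from a smooth positive density on a closed connected submanifold of dimension $D'\ge1$. Then the covariance eigenvalues of $f^*$ lie between two constant multiples of $n^{-1-2/D'}$.*

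## III. DISCUSSION

These results separate two causes of the cortical power law within one optimization problem. Energy cost forces the code to be smooth, and hence keeps its spectrum asymptotically below the critical one. A broad range of noise levels makes it worthwhile to invest at every scale, and this brings the spectrum up to the critical rate. The basis, the power-law form and the exponent all follow from the optimization.

The breadth of the noise is essential. At a single noise level $u$, the bound (S4) below gives an optimal spectrum of the form $u(v_n/y-1)_+$. For smooth signals this decays as $n^{-2/D}$ and then stops. Thus Theorem 1 permits shallow slopes over a finite range of ranks, while criticality over a wide range reflects the distribution of noise.

The theory suggests readings of two departures from exact criticality. Exponents slightly above $\alpha_c$, as in [2], correspond to a small positive $b$. Also, if the noise range does not extend to large variances, then $\kappa$ is large. In that case (8) gives a broken power law, with exponent $2/D$ for $1\ll n\ll\kappa$ and $1+2/D$ for $\kappa\ll n\ll N$ (SM Sec. III C). A reanalysis of the cortical recordings favors a broken power law with a faster-decaying tail [14]. We have not fitted these data, so both comparisons are qualitative.

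The model has limitations. It uses signed rates, a quadratic energy, and the worst signal at each noise level. Its information measure is exact for linear readouts and, in the limit of pooled inputs, for all decoders. We make no claim about arbitrary nonlinear decoding of a single stimulus. Extending the solution to nonnegative rates with spiking noise, and finding plasticity rules that reach it, remain open problems.

## References

[1] E. P. Simoncelli and B. A. Olshausen, Annu. Rev. Neurosci. **24**, 1193 (2001).

[2] C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini, and K. D. Harris, Nature **571**, 361 (2019).

[3] T. Tatsukawa and J. Teramae, arXiv:2407.16215; published as *The cortical critical power law balances energy and information in an optimal fashion*, Proc. Natl. Acad. Sci. USA **122**, e2418218122 (2025).

[4] E. Salinas, PLoS Biol. **4**, e387 (2006).

[5] W. Dorrell, P. E. Latham, and J. Whittington, *Convex efficient coding*, arXiv:2601.10482.

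[6] A. Pinkus, *n-Widths in Approximation Theory* (Springer, 1985).

[7] V. Cabannes, A. Bietti, and R. Balestriero, *On minimal variations for unsupervised representation learning*, arXiv:2211.03782.

[8] J. J. Atick and A. N. Redlich, Neural Comput. **2**, 308 (1990).

[9] M. S. Pinsker, Probl. Inf. Transm. **16**, 120 (1980).

[10] E. Köken and E. Tuncel, *On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile*, Proc. IEEE ISIT (2017).

[11] H. Xiao, X. Zhao, H. Zhou, and W. Wang, *Efficient coding under constraint drives neural systems towards criticality and sloppiness*, arXiv:2605.22598.

[12] R. Moreno-Bote et al., Nat. Neurosci. **17**, 1410 (2014).

[13] S. C. Littlechild and G. Owen, Management Sci. **20**, 370 (1973).

[14] D. A. Pospisil and J. W. Pillow, *Revisiting the high-dimensional geometry of population responses in the visual cortex*, Proc. Natl. Acad. Sci. USA (2025).

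[15] E. Fuselier and G. B. Wright, SIAM J. Numer. Anal. **50**, 1753 (2012).

---

# Supplemental Material

## I. Derivation of the information loss

### A. Linear readouts

Define the Hilbert–Schmidt operator $T:\ell^2\to H$ by $Tw=\sum_iw_if_i$. Then $C=T^*T$, $K=TT^*$ and $\mu=T^*g$. We have

$$\mathbb E(g-w\cdot r)^2=\|g-Tw\|^2+u|w|^2=\|g\|^2-2w\cdot\mu+w^\top\Sigma w .$$

The minimizer is $w=\Sigma^{-1}\mu$. Since $T(u+T^*T)^{-1}T^*=K(u+K)^{-1}$, it satisfies

$$g-Tw=R_ug,\qquad \|R_ug\|^2+u|w|^2=\langle g,R_ug\rangle . \tag{S1}$$

This proves (3). It also shows that $\varepsilon(u)$ is nondecreasing and at most $d_0^2$.

Every positive trace-class $K$ comes from a code, obtained by scaling its eigenfunctions by the square roots of its eigenvalues. By polar decomposition, two codes with the same $K$ differ by an isometry between the subspaces spanned by their mean responses. We may therefore regard $F$ as a function of $K$.

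### B. Pooled inputs and unrestricted decoders

This subsection supports the interpretation of (2) and is not used in the other proofs. Let $g$ be bounded, and draw $\theta_1,\dots,\theta_M$ independently from $(1+tg/\sqrt M)p$. Put

$$S_M=M^{-1/2}\sum_jg(\theta_j),\qquad X_M=M^{-1/2}\sum_jf(\theta_j),\qquad r_M=X_M+\sqrt u\,\xi .$$

At $t=0$ the score of the input is $S_M$. The Fisher information of $r_M$ is therefore $\|g\|^2-\operatorname{mmse}(S_M|r_M)$, where mmse is the least mean squared error over all estimators.

By the central limit theorem in Hilbert space, $(S_M,X_M)$ converges in law to a Gaussian pair $(S,X)$ with the same covariance. The second moments agree, so the pairs can be coupled to converge in $L^2$. Set $r=X+\sqrt u\,\xi$.

Clip $S_M$ and $S$ to $[-B,B]$. This changes the square roots of their minimal errors by amounts tending to zero as $B\to\infty$, uniformly in $M$. For clipped targets, it suffices to consider estimators bounded by $B$.

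The total variation distance between the laws of $x+\sqrt u\,\xi$ and $x'+\sqrt u\,\xi$ is at most $|x-x'|/\sqrt u$. Hence the risks of any such estimator in the two models differ by at most

$$4B\,\mathbb E|S_M-S|+4B^2\,\mathbb E|X_M-X|/\sqrt u\ \longrightarrow\ 0 .$$

It follows that $\operatorname{mmse}(S_M|r_M)\to\operatorname{mmse}(S|r)$. In the Gaussian model the best estimator is linear, so the Fisher information converges to (2).

## II. Derivation of the smoothness bound (Theorem 1)

### A. Existence

The zero code has finite objective, so a minimizing sequence of operators has bounded trace. A subsequence converges in the weak operator topology to some $K\ge0$. The trace is lower semicontinuous in this topology. So is

$$\langle g,R_ug\rangle=\sup_{h\in H}\big[\,2\langle g,h\rangle-\|h\|^2-\langle h,Kh\rangle/u\,\big],$$

and hence so is its supremum over $g\in\mathcal G$. Fatou's lemma shows that $K$ minimizes $F$.

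### B. The inequality

By scaling, assume $\|A\|\le1$, so that $A^2\le A$. For $0<t<1$, consider the code $f_i^t=f_i-tAf_i$. Its energy satisfies

$$E(f^t)\le E(f)-t(2-t)\sum_i\langle f_i,Af_i\rangle . \tag{S2}$$

Fix $g$ and $u$, and let $w$ be the optimal readout for $f$. Write $h=Tw$. Applying the same weights to $f^t$ leaves the noise term $u|w|^2$ unchanged. The other term becomes

$$\begin{aligned}\|g-h+tAh\|^2&\le\|g-h\|^2+2t\langle g,Ah\rangle-t(2-t)\langle h,Ah\rangle\\&\le\|g-h\|^2+\frac{t}{2-t}\langle g,Ag\rangle .\end{aligned} \tag{S3}$$

The last step completes the square in $A^{1/2}h$. Thus $\varepsilon(u)$ increases by at most $\frac t{2-t}\sup_g\langle g,Ag\rangle$, for every $u$. Optimality of $f$ and (S2) give

$$\gamma(2-t)^2\sum_i\langle f_i,Af_i\rangle\le|\nu|\sup_g\langle g,Ag\rangle .$$

Letting $t\to0$ proves (7).

For sharpness, let $\mathcal G$ consist of one unit vector $\psi$, and let $\nu$ be a unit mass at $u=1/(4\gamma)$. By Jensen's inequality, as in (S4) below, an optimum is $K=x\,\psi\otimes\psi$, where $x$ minimizes $u/(u+x)+\gamma x$. This gives $x=1/(4\gamma)$, which is equality in (7) for $A=\mathbf 1$.

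### C. Consequences

(a) Let $P_V$ be the orthogonal projection onto a subspace of dimension at most $n$. Ky Fan's principle gives

$$\sum_{m>n}\lambda_m\le\operatorname{tr}\big((\mathbf 1-P_V)K\big).$$

Apply (7) with $A=\mathbf 1-P_V$, and take the infimum over $V$.

(b) Apply (7) with $A=\min(L,M)$ and let $M\to\infty$. This gives

$$\mathbb E|\nabla f|^2=\sum_n\omega_n^2\langle\psi_n,K\psi_n\rangle\le\frac{|\nu|}{4\gamma}.$$

Ky Fan's principle gives $\sum_{m>n}\lambda_m\le\sum_{m>n}\langle\psi_m,K\psi_m\rangle$ for all $n\ge0$. Since $\omega_n^2$ is nondecreasing, summation by parts yields $\sum_n\omega_n^2\lambda_n\le|\nu|/(4\gamma)$. By (6) and the monotonicity of $\lambda_n$, we conclude that $n^{1+2/D}\lambda_n\to0$.

(c) For sets $B,B'$ of positive probability, take $A=h\otimes h$ with $h=\mathbf 1_B/p(B)-\mathbf 1_{B'}/p(B')$. Then (7) reads

$$\big|\mathbb E[f\mid B]-\mathbb E[f\mid B']\big|^2\le\frac{|\nu|}{4\gamma}\sup_{\theta\in B,\ \theta'\in B'}\operatorname{dist}(\theta,\theta')^2 .$$

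Choose refining finite Borel partitions whose mesh tends to zero. By martingale convergence, the average of $f$ over the cell containing $\theta$ tends to $f(\theta)$ outside a null set. Applying the inequality to the cells containing $\theta$ and $\theta'$ proves (c). ∎

## III. Derivation of the exact optimal code (Theorem 2 and Corollary 3)

### A. Construction

The function $\phi(z)=z/(\gamma u_-)-N(z)$ is strictly increasing and right-continuous, and it tends to $-\infty$ as $z\downarrow0$. Its left limit at $z$ is $z/(\gamma u_-)-\bar N(z)$.

For $0\le\kappa\le\kappa_0:=v_1/(\gamma u_+)$, set $y(\kappa)=\inf\{z>0:\phi(z)\ge\kappa\}$. This is continuous in $\kappa$ and satisfies the second condition in (9). Also $0<y(\kappa)\le v_1$, because $\phi(v_1)>\kappa_0$.

With $\lambda_1$ given by (8), the quantity $\gamma\kappa(\lambda_1+u_+)$ is continuous in $\kappa$. It vanishes at $\kappa=0$ and is at least $v_1$ at $\kappa_0$. Hence (9) has a solution.

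Fix a solution, and write $N=N(y)$ and $\bar N=\bar N(y)$. Define

$$u_0=u_+,\qquad u_n=\frac{v_n}{\gamma(n+\kappa)}-\lambda_n\quad(1\le n\le N).$$

Equation (8) gives $\gamma(\lambda_n-\lambda_{n+1})=(v_n-v_{n+1})/(n+\kappa)$ for $n<N$, and $\gamma\lambda_N=(v_N-y)/(N+\kappa)$. Together with the first condition in (9), these imply

$$u_{n-1}+\lambda_n=\frac{v_n}{\gamma(n-1+\kappa)},\qquad u_n+\lambda_n=\frac{v_n}{\gamma(n+\kappa)}\qquad(1\le n\le N), \tag{$*$}$$

and $u_N=y/[\gamma(N+\kappa)]$. The last identity also holds if $N=0$, since then $y=v_1$.

It follows from ($*$) and the second condition in (9) that

$$u_+=u_0>u_1>\cdots>u_N\ge u_-,\qquad \int_{u_-}^{u_N}\frac{du}{u^2}\le(\bar N-N)\,\frac\gamma y .$$

We can therefore partition $[u_-,u_+]$, up to endpoints, into intervals $J_n$ as follows.

- For $n\le N$, put $J_n=[u_n,u_{n-1}]$.
- For $N<n\le\bar N$, divide $[u_-,u_N]$ into intervals $J_n$ with $\int_{J_n}u^{-2}du\le\gamma/y$. For these indices $v_n=y$.
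- For $n>\bar N$, let $J_n$ be empty.

Let $K_0=\sum_n\lambda_n\psi_n\otimes\psi_n$. Its resolution is $\max_nv_nu/(u+\lambda_n)$. We claim that on $J_n$ the maximum is attained at the index $n$.

Set $e_n(u)=v_nu/(u+\lambda_n)$ for $n\le N$, and set $e_{N+1}(u)=y$. The latter dominates all terms with index above $N$. By ($*$) and the formula for $u_N$,

$$e_n(u_n)=e_{n+1}(u_n)=\gamma(n+\kappa)u_n\qquad(1\le n\le N).$$

The difference $1/e_{n+1}-1/e_n$ is affine in $1/u$, with a nonnegative constant term $c_n$, and it vanishes at $u_n$. It therefore equals $c_n(1-u_n/u)$.

Thus $e_n\ge e_{n+1}$ for $u\ge u_n$, and the reverse inequality holds for $u\le u_n$. Chaining these inequalities shows that $e_n$ is largest on $J_n$ for $n\le N$, and that $y$ is largest on $[u_-,u_N]$. This proves the claim.

### B. Optimality and uniqueness

Let $K$ be any positive trace-class operator, and put $x_n=\langle\psi_n,K\psi_n\rangle$. The signal $\sqrt{v_n}\,\psi_n$ belongs to $\mathcal G$. Jensen's inequality for the spectral measure of $\psi_n$ gives

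$$\varepsilon(u)\ge v_n\langle\psi_n,R_u\psi_n\rangle\ge\frac{v_nu}{u+x_n}. \tag{S4}$$

Using the $n$th bound on $J_n$, we obtain

$$F(K)\ge\sum_n\Phi_n(x_n),\qquad \Phi_n(x)=\int_{J_n}\frac{v_n\,du}{u+x}+\gamma x .$$

By the claim above, $F(K_0)=\sum_n\Phi_n(\lambda_n)$.

For $n\le N$, the function $\Phi_n$ is strictly convex, and ($*$) gives

$$\Phi_n'(\lambda_n)=\gamma-\frac{v_n}{u_n+\lambda_n}+\frac{v_n}{u_{n-1}+\lambda_n}=\gamma-\gamma(n+\kappa)+\gamma(n-1+\kappa)=0 .$$

For $n>N$, the choice of $J_n$ gives $\Phi_n'(x)>0$ for all $x>0$. In both cases, $\lambda_n$ is the unique minimizer of $\Phi_n$ on $[0,\infty)$. Hence $F(K)\ge F(K_0)$.

Suppose that equality holds. Then $x_n=\lambda_n$ for all $n$. For $n\le N$, equality also holds in (S4) for almost every $u\in J_n$. Strict convexity of $z\mapsto u/(u+z)$ forces the spectral measure of $\psi_n$ to be a point mass, so $K\psi_n=\lambda_n\psi_n$. For $n>N$, positivity of $K$ and $x_n=0$ give $K\psi_n=0$. Thus $K=K_0$. ∎

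### C. The wide-range limit

For $n\le N$, equation (8) reads

$$\gamma\lambda_n=\sum_{m=n}^N\frac{v_m-\max(v_{m+1},y)}{m+\kappa}. \tag{S5}$$

The upper bound in (11) is immediate. For the lower bound, omit the term $m=N$ and use $m/(m+\kappa)\ge n/(n+\kappa)$.

By (9), $\kappa\le v_1/(\gamma u_+)$, which tends to zero. Also $y\le\gamma u_-(\kappa+\bar N(y))$. Since $\bar N(y)$ is bounded when $y$ is bounded away from zero, we must have $y\to0$ and hence $N\to\infty$.

Therefore $\lambda_n\to\lambda_n^*$ for each $n$. The convergence holds in $\ell^1$, because $\lambda_n\le\lambda_n^*$ and $\sum_n\lambda_n^*=v_1/\gamma$.

If $v_n\sim c\,n^{-\beta}$ with $\beta>0$, summation by parts gives

$$\gamma\lambda_n^*=\frac{v_n}n-\sum_{m>n}\frac{v_m}{m(m-1)}\sim\frac{\beta}{1+\beta}\,c\,n^{-1-\beta}.$$

Substituting (6), with $\beta=2/D$, proves (12). ∎

For the broken power law, note that $\gamma\lambda_1\le v_1/(1+\kappa)$. Equation (9) then gives $\kappa(1+\kappa)\ge v_1/(\gamma u_+)$, so $\kappa$ is large when $u_+$ is small. Moreover, (S5) gives

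$$\frac{v_n-v_M}{M+\kappa}\le\gamma\lambda_n\le\frac{v_n}\kappa\qquad(n<M\le N).$$

For $\mathcal G_1$, choosing $1\ll n\ll M\ll\kappa\ll N$ yields $\gamma\lambda_n\sim v_n/\kappa$, which is proportional to $n^{-2/D}$.

## IV. Derivation of the exponent for general signals and noise

### A. Proof of Theorem 4

Let $K$ be optimal, and put $a=2/(D\alpha)$. Then

$$a>0,\qquad a+b=1-1/\alpha<1 .$$

Constants, including those implied by $\lesssim$, depend only on the parameters listed in the theorem.

**Step 1: adding neurons bounds the resolution.** Fix $0<u\le1$ and $n\ge1$. Choose a subspace $V$ of dimension at most $n$ with $\operatorname{dist}(g,V)^2\le2d_n^2$ for all $g\in\mathcal G$. Let $W=R_uV$. Add neurons whose tuning curves are $\sqrt u$ times an orthonormal basis of $W$. This uses at most $nu$ additional energy and cannot increase any loss.

For a signal $g$, keep the old weights $w$ from (S1), and use the new neurons to read out $P_WR_ug$. The new weights have squared norm at most $\|R_ug\|^2/u$. Since $\|R_u\|\le1$, we also have $\operatorname{dist}(R_ug,W)\le\operatorname{dist}(g,V)$.

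By (S1), the enlarged code therefore has loss at most

$$2d_n^2+u'\big(|w|^2+\|R_ug\|^2/u\big)\le2d_n^2+\frac{u'}u\,\varepsilon(u)$$

at any noise level $u'$.

Choose $\delta\in(0,1)$ with $2\delta^{1-a}\le1/2$. On $[\delta u,2\delta u]$, the old resolution is at least $\varepsilon(\delta u)$. Optimality of $K$ implies

$$\nu([\delta u,2\delta u])\,\big[\varepsilon(\delta u)-2d_n^2-2\delta\,\varepsilon(u)\big]\le\gamma nu .$$

Take $n=\lceil u^{-1/\alpha}\rceil$. Then $d_n^2\lesssim u^a$ and $nu^{1-b}\lesssim u^a$. Whenever $\delta u>u_-$, condition (13) gives

$$\varepsilon(\delta u)\le2\delta\,\varepsilon(u)+C'u^a .$$

Hence $q(u)=\varepsilon(u)/u^a$ satisfies $q(\delta u)\le q(u)/2+C''$. For $u\ge\delta$, we have $q(u)\le d_0^2\delta^{-a}$. Iteration gives

$$\varepsilon(u)\le C_1u^a\qquad\text{for all }u>u_- . \tag{S6}$$

**Step 2: the eigenvalues cannot be too small.** Let $V$ be spanned by the first $n-1$ eigenfunctions of $K$. On $V^\perp$ we have $R_u\ge u/(u+\lambda_n)$. Therefore

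$$\varepsilon(u)\ge\frac{u}{u+\lambda_n}\,d_{n-1}^2 .$$

Set $u=c_1n^{-\alpha}$, with $c_1$ small enough that $C_1u^a\le d_{n-1}^2/2$ for all $n$. This is possible because $\alpha a=2/D$. If $u>u_-$, then (S6) forces $\lambda_n\ge u$. This is the lower bound in (14).

**Step 3: the eigenvalues cannot be too large.** Let $m(\tau)$ be the number of eigenvalues in $(\tau/2,\tau]$. Halving them saves at least $m(\tau)\tau/4$ in energy.

For an eigenvalue $\lambda$ in this band, the corresponding eigenvalue of $R_u$ increases by

$$\frac{u\lambda/2}{(u+\lambda)(u+\lambda/2)}\le\min\left\{\frac\tau u\cdot\frac u{u+\lambda},\ \ \frac{4u}\tau\cdot\frac\tau{\tau+\lambda}\right\}.$$

Thus the resolution at noise $u$ increases by at most $(\tau/u)\varepsilon(u)$, and also by at most $(4u/\tau)\varepsilon(\tau)$. Optimality gives

$$\frac{\gamma\tau}4\,m(\tau)\le\int_{u\ge\tau}\frac\tau u\,\varepsilon(u)\,\nu(du)+4\varepsilon(\tau)\int_{u<\tau}\frac u\tau\,\nu(du). \tag{S7}$$

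For $\tau>u_-$, split the integrals into octaves and use (13) and (S6). The right side of (S7) is at most a constant times

$$\sum_{j\ge0}2^{-j}(2^j\tau)^{a+b}+\tau^a\sum_{j\ge0}2^{-j}(2^{-j}\tau)^b\ \lesssim\ \tau^{a+b},$$

where the first series converges because $a+b<1$. Hence $m(\tau)\lesssim\tau^{-1/\alpha}$. Summing over the bands above $\tau$ gives

$$\#\{n:\lambda_n>\tau\}\le C_2\,\tau^{-1/\alpha}\qquad(\tau>u_-).$$

Taking $\tau=(2C_2/n)^\alpha$ yields $\lambda_n\le\tau$ whenever $\tau>u_-$. This is the upper bound in (14). ∎

### B. Widths of the Lipschitz class

Suppose that every ball of radius $\rho\le\operatorname{diam}\Theta$ has probability comparable to $\rho^D$. A maximal $2\rho$-separated set $\{\theta_i\}$ then has $m$ points, with $m$ comparable to $\rho^{-D}$.

The nearest-point cells have diameter at most $4\rho$. Approximating by functions constant on these cells gives $d_m\le4\rho$, and hence $d_n\lesssim(n+1)^{-1/D}$.

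For the lower bound, put $h_i(\theta)=(\rho-\operatorname{dist}(\theta,\theta_i))_+$. These functions are orthogonal in $L^2(p)$ and satisfy $\|h_i\|^2\gtrsim\rho^{2+D}$. Every signed sum $\sum_i\pm h_i$ is 1-Lipschitz.

Given $V\subset H$ with $\dim V\le n$, let $P$ project onto the span of $V$ and the constants. Averaging over independent signs gives

$$\mathbb E_\pm\Big\|(\mathbf 1-P)\sum_i\pm h_i\Big\|^2=\sum_i\|(\mathbf 1-P)h_i\|^2\ge(m-n-1)\min_i\|h_i\|^2 ,$$

because $\sum_i\|Ph_i\|^2/\|h_i\|^2\le n+1$. Choose $\rho$ comparable to $(n+1)^{-1/D}$ with $m\ge2(n+1)$. Some centered signed sum then has distance at least a constant times $(n+1)^{-1/D}$ from $V$. ∎

## V. Derivation of the spectrum on a lower-dimensional ensemble (Proposition 5)

We use the standard method for restricting Sobolev kernels to submanifolds [15]. Let $\Theta'$ be the submanifold and $p'$ its density, and write $W^s$ for the $L^2$ Sobolev space of order $s$. The trace theorem states that, for $s>(D-D')/2$, restriction maps $W^s(\Theta)$ boundedly onto $W^{s-(D-D')/2}(\Theta')$.

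By (6) and (12), $\lambda_n^*$ is comparable to $\omega_n^{-(D+2)}$. Thus $w\mapsto w\cdot f^*$ is an isomorphism from $\ell^2$ onto the mean-zero subspace of $W^{1+D/2}(\Theta)$.

Restricting to $\Theta'$ and subtracting the $p'$-mean therefore defines a bounded surjection $S$ from $\ell^2$ onto the mean-zero subspace of $W^{1+D'/2}(\Theta')$. This surjection has a bounded right inverse.

Let $\iota$ embed that subspace in $L^2(p')$. The new covariance matrix is $(\iota S)^*(\iota S)$. Since $S$ is bounded and has a bounded right inverse, the singular values of $\iota S$ and $\iota$ are comparable. By Weyl's law on $\Theta'$, those of $\iota$ are comparable to $n^{-(1+D'/2)/D'}$. Squaring gives $n^{-1-2/D'}$. ∎
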